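\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\complex}{\mathbb{C}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{On parallel multisplitting block iterative methods for generalized
$H$-matrices: counterexamples, and a short convergence proof under norm
dominance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The main theorem of Zhang, Luo and Xu (arXiv:1410.3194) asserts that parallel
multisplitting block iterative methods converge for every generalized
$H$-matrix. This is false, so it has no proof at full strength. We give a
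$4\times4$ counterexample, and a symmetric positive definite one of order $8$.
We then prove the asserted conclusion, by a short maximum norm argument, under
a different hypothesis, called norm dominance. A generalized $H$-matrix with
$k\times k$ blocks satisfies it if its blocks commute, or if its diagonal
blocks are equal and dominate by a factor $\sqrt k$. This factor is best
possible. The application to Euler equations is also false in general, and is
proved here for commuting blocks.
\end{abstract}

\section{Introduction}
We are concerned with the iterative solution of
\begin{equation}\label{sys}
Ax=b,\qquad A=[A_{ij}]\in\complex^{km\times km},
\end{equation}
where $A$ has $m$ block rows and blocks of order $k$. Upwind discretizations of
the Euler equations lead to such systems with Hermitian blocks.

For these systems Elsner and Mehrmann \cite{EM} introduced generalized
$M$-matrices, and Nabben \cite{Na} introduced generalized $H$-matrices. Both
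classes are defined by diagonal dominance in the positive definite order.

Later, Zhang, Luo and Xu \cite{ZLX} studied the multisplitting methods of
O'Leary and White \cite{OW} for these classes. Their main theorem
\cite[Theorem 3.3]{ZLX} asserts convergence for every generalized $H$-matrix,
and \cite[Theorem 3.5]{ZLX} asserts the same for relaxed methods. Both are
reduced to a statement about a single splitting \cite[Lemma 3.2]{ZLX}, which is
quoted from earlier work.

The methods are as follows. For $s=1,\dots,r$ write
\begin{equation}\label{dec}
A=D_s-L_s-U_s,
\end{equation}
where the diagonal blocks of $A$ are placed in $D_s$, and each off-diagonal
block is placed in exactly one of $D_s$, $-L_s$, $-U_s$. Given real parameters
$\gamma_s$ and $\omega_s>0$, put
\begin{equation}\label{spl}
M_s=\omega_s^{-1}(D_s-\gamma_sL_s),\qquad N_s=M_s-A.
\end{equation}
Choose weights $E_s=\diag(e_s^1I_k,\dots,e_s^mI_k)$ with $e_s^i\ge0$ and
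$\sum_sE_s=I$. When the $M_s$ are nonsingular, the \emph{parallel block
generalized AOR (BGAOR) method} and its iteration matrix are
\begin{equation}\label{it}
x^{(n+1)}=\sum_{s=1}^rE_sM_s^{-1}(N_sx^{(n)}+b),\qquad
T=\sum_{s=1}^rE_sM_s^{-1}N_s.
\end{equation}
We call the method \emph{unrelaxed} if $\gamma_s=0$ and $\omega_s=1$ for all
$s$. Each $M_s$ is then $A$ with some off-diagonal blocks replaced by zero.
This is the case of \cite[Theorem 3.3]{ZLX}, while \cite[Theorem 3.5]{ZLX}
allows $0\le\gamma_s\le\omega_s\le1$. The decomposition into block diagonal and
strictly block triangular parts gives the block AOR method, and
$\gamma_s=\omega_s$ gives the SOR variants. The \emph{extrapolated} method
multiplies each correction $x^{(n+1)}-x^{(n)}$ by $\tau>0$, and has iteration
matrix $T(\tau)=\tau T+(1-\tau)I$.

The aim of this work was a simpler proof of the main theorem of \cite{ZLX}.
That aim cannot be met, because the theorem and the quoted lemma are false
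(Theorem~\ref{small}). Assuming in addition that $A$ is symmetric positive
definite does not save the theorem (Theorem~\ref{spd}). We therefore change the
hypothesis to the norm dominance of Definition~\ref{nd}. Under it, one short
argument gives convergence for all decompositions \eqref{dec}, all weights, and
a parameter range containing the one above (Theorem~\ref{main}). It needs no
enlarged matrix, no Perron--Frobenius theory and no prior convergence theorem.

The ideas behind this positive result are classical. Estimating a largest
component is the usual argument for strictly diagonally dominant matrices.
Block dominance in terms of norms goes back at least to Feingold and Varga
\cite{FV} and Robert \cite{Ro}, and Definition~\ref{nd} is a variant of their
conditions. Weighted maximum norms were used for parallel iterations by El
Tarazi \cite{ET} and by Frommer and Szyld \cite{FS}. The closest convergence
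results are those of Frommer and Mayer \cite{FM} for $H$-matrices and of Evans
and Bai \cite{EB} for block $H$-matrices. What we add is the counterexamples,
and conditions under which the classical argument applies to generalized
$H$-matrices. We take the definitions as stated in \cite{ZLX}. We have not
consulted the full texts of \cite{EM,Na}, and make no claim about their
theorems or examples.

Section 2 defines the two kinds of dominance. Section 3 contains the
counterexamples and the corrected theorem. Section 4 treats the Euler matrices,
Section 5 returns to the numerical examples of \cite{ZLX}, and Section 6
concludes.

\section{Preliminaries}
We write $X^H$ for the conjugate transpose and $\rho(X)$ for the spectral
radius. For Hermitian $X$ and $Y$, the inequality $X>Y$ ($X\ge Y$) means that
$X-Y$ is positive definite (semidefinite), and $|X|=(X^2)^{1/2}$. A method
\emph{converges} if \eqref{sys} has a unique solution and the iterates tend to
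it from every initial guess. This requires the iteration matrix to have
spectral radius less than $1$.

\begin{definition}[see {\cite[Definition 2.3]{ZLX}}]
Let all blocks of $A$ be Hermitian, with $A_{ii}>0$. Then $A$ is a
\emph{generalized $H$-matrix}, written $A\in H_m^k$, if there are numbers
$u_1,\dots,u_m>0$ such that
\begin{equation}\label{H}
\sum_{j\ne i}u_j|A_{ij}|<u_iA_{ii},\qquad i=1,\dots,m.
\end{equation}
If also $A_{ij}\le0$ for $i\ne j$, then $A$ is a \emph{generalized $M$-matrix},
written $A\in M_m^k$.
\end{definition}

Condition \eqref{H} compares quadratic forms. The next condition compares
lengths, and does not require Hermitian blocks.

\begin{definition}\label{nd}
The matrix $A$ is \emph{norm dominant} if there are norms $\nu_1,\dots,\nu_m$
on $\complex^k$ such that
\begin{equation}\label{N}
\sum_{j\ne i}\nu_j(A_{ij}^Hz)<\nu_i(A_{ii}^Hz),\qquad
i=1,\dots,m,\quad 0\ne z\in\complex^k.
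\end{equation}
\end{definition}

For such a matrix each $A_{ii}$ is nonsingular. Let $\theta$ be the largest
ratio of the left side of \eqref{N} to the right side. By compactness of the
unit sphere, $\theta<1$. We use the dual norms and their block maximum,
\[
\nu_j^*(w)=\max_{z\ne0}\frac{|z^Hw|}{\nu_j(z)},\qquad
\|x\|=\max_j\nu_j^*(x_j),
\]
where $x_1,\dots,x_m\in\complex^k$ are the blocks of $x$.

\section{Main results}
We first show that \eqref{H} implies neither nonsingularity nor convergence.

\begin{theorem}\label{small}
For every real $t$, the matrix
\[
A(t)=\left[\begin{array}{cc|cc}
t^2+2&-t&-1&0\\ -t&1&0&0\\ \hline 0&0&1&-t\\ 0&-1&-t&t^2+2
\end{array}\right]
\]
belongs to $M_2^2\subset H_2^2$. The matrix $A(2)$ is singular. For $t>2$,
$A(t)$ is nonsingular and its block Jacobi matrix has spectral radius $t/2>1$.
Moreover, for $t>2$ the extrapolated block AOR method with $r=1$ fails to
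converge for all real $\gamma$ and all $\omega,\tau>0$.
\end{theorem}

\begin{proof}
The off-diagonal blocks are negative semidefinite. The block row sums
\[
\begin{bmatrix}t^2+1&-t\\-t&1\end{bmatrix},\qquad
\begin{bmatrix}1&-t\\-t&t^2+1\end{bmatrix}
\]
have positive trace and determinant $1$. Hence $A(t)\in M_2^2$, with
$u_1=u_2=1$.

Let $D$ be the block diagonal part, so $\det D=4$. The block Jacobi matrix is
\[
I-D^{-1}A(t)=\frac12
\begin{bmatrix}0&0&1&0\\0&0&t&0\\0&t&0&0\\0&1&0&0\end{bmatrix}.
\]
Its eigenvalues are $0,0,\pm t/2$, and so $\det A(t)=4-t^2$. For the block AOR
method, $I-T(\tau)=\tau\omega(D-\gamma L)^{-1}A(t)$ has determinant
$(\tau\omega)^4(1-t^2/4)$. For $t>2$ the characteristic polynomial of $T(\tau)$
is thus negative at $1$, and has a real root greater than $1$.
\end{proof}

Block Jacobi is the unrelaxed method with $r=1$ and $M_1=D$. So the integer
matrix $A(3)$ refutes Lemma 3.2, Theorems 3.3, 3.4, 3.5, 3.8 and Corollaries
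3.6, 3.7, 3.9 of \cite{ZLX}. Repeating the splitting gives counterexamples for
every $r$.

One might hope to repair the theorem by imposing \eqref{H} on $A^H$ or $A+A^H$
as well. The next result rules this out.

\begin{theorem}\label{spd}
There is a real symmetric positive definite $A\in M_4^2$ for which every
unrelaxed method with $r=1$ converges, while an unrelaxed method with $r=3$ has
$\rho(T)\ge27/23$.
\end{theorem}

\begin{proof}
Take unit vectors $p_1,p_2,p_3\in\mathbb R^2$ with sum zero, and put
$P_j=p_jp_j^T$. Then $P_1+P_2+P_3=\frac32I$. With $\alpha=9/10$, let
\[
A=\begin{bmatrix}
I&0&0&-\alpha P_1\\0&I&0&-\alpha P_2\\0&0&I&-\alpha P_3\\
-\alpha P_1&-\alpha P_2&-\alpha P_3&\frac32I
\end{bmatrix}.
\]
The block row sums are positive definite, so $A\in M_4^2$. The Schur complement
of the leading identity is $\frac32(1-\alpha^2)I$, so $A>0$.

Let $A=M-N$ be an unrelaxed splitting and $|\zeta|\le1$. The corresponding
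Schur complement in $M-\zeta N$ is $\frac32I-\alpha^2\sum_jc_jP_j$ with
$|c_j|\le1$, and its Hermitian part is positive definite. Hence $M-\zeta N$ is
nonsingular for all such $\zeta$, and $\rho(M^{-1}N)<1$.

For $s=1,2,3$, let $M_s$ keep only the diagonal blocks and the blocks $(s,4)$
and $(4,s)$. Let $e_s^s=1$ and $e_s^4=1/3$, the other weights being zero. Take
$x$ with blocks $p_1,p_2,p_3,0$. Block rows $s$ and $4$ of $M_sy=N_sx$ read
\[
y_s=\alpha P_sy_4,\qquad \tfrac32y_4-\alpha P_sy_s=-\alpha p_s.
\]
Thus $y_4=-\alpha p_s/(\frac32-\alpha^2)$ and $y_s=-\frac{27}{23}p_s$. The three
vectors $y_4$ have mean zero, so $Tx=-\frac{27}{23}x$.
\end{proof}

We turn to the corrected theorem, which rests on one estimate.

\begin{lemma}\label{row}
Let $A$ be norm dominant. If $A_{ii}v_i=-\sum_{j\ne i}A_{ij}w_j$ and
$\nu_j^*(w_j)\le R$ for all $j\ne i$, then $\nu_i^*(v_i)\le\theta R$.
\end{lemma}

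\begin{proof}
For every $z$,
\[
|(A_{ii}^Hz)^Hv_i|\le R\sum_{j\ne i}\nu_j(A_{ij}^Hz)
\le\theta R\,\nu_i(A_{ii}^Hz),
\]
and $A_{ii}^Hz$ ranges over $\complex^k$.
\end{proof}

\begin{theorem}\label{main}
Let $A$ be norm dominant, with any decompositions \eqref{dec} and any weights
$E_s$ as in Section 1. Suppose that $0\le\gamma_s\le1$ and
$0<\omega_s<2/(1+\theta)$ for all $s$. Then $A$ and all $M_s$ are nonsingular,
and the method \eqref{it} converges, with
\[
\|T\|\le\kappa:=\max_s\,(|1-\omega_s|+\omega_s\theta)<1.
\]
In particular, this holds for the unrelaxed method, and whenever
$0\le\gamma_s\le\omega_s\le1$ and $\omega_s>0$.
\end{theorem}

\begin{proof}
Suppose $M_sy=N_sx$, and write $y=(1-\omega_s)x+\omega_sv$. Then
$(D_s-\gamma_sL_s)(v-x)=-Ax$, that is,
\[
A_{ii}v_i=-\sum_{j\ne i}A_{ij}\bigl(q_{ij}v_j+(1-q_{ij})x_j\bigr),
\qquad q_{ij}\in\{0,\gamma_s,1\}.
\]
Lemma~\ref{row} gives $\|v\|\le\theta\max(\|v\|,\|x\|)$. As $\theta<1$, we get
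$\|v\|\le\theta\|x\|$, and so $\|y\|\le\kappa\|x\|$. The case $x=0$ shows that
$M_s$ is nonsingular.

Each block of $Tx$ is a convex combination of the corresponding blocks of the
vectors $M_s^{-1}N_sx$. Hence $\|T\|\le\kappa<1$. Finally,
$I-T=(\sum_sE_sM_s^{-1})A$, so $A$ is nonsingular, and $A^{-1}b$ is the fixed
point of the contraction \eqref{it}.
\end{proof}

\begin{corollary}
Under the hypotheses of Theorem~\ref{main}, the extrapolated method converges
for $0<\tau<2/(1+\rho(T))$.
\end{corollary}

\begin{proof}
We have $\rho(T(\tau))\le|1-\tau|+\tau\rho(T)<1$.
\end{proof}

The next corollary recovers the main theorem of \cite{ZLX} for two subclasses
of $H_m^k$.

\begin{corollary}\label{classes}
A matrix $A\in H_m^k$ is norm dominant, so that Theorem~\ref{main} applies, in
each of the following cases.
\begin{enumerate}
\item[(a)] The blocks of $A$ commute pairwise.
\item[(b)] All diagonal blocks equal one matrix $C$, and there are
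$u_1,\dots,u_m>0$ with $\sqrt k\sum_{j\ne i}u_j|A_{ij}|<u_iC$ for all $i$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) In a common orthonormal eigenbasis,
$A_{ij}=\diag(a_{ij}^1,\dots,a_{ij}^k)$, and \eqref{H} says that
$\sum_{j\ne i}u_j|a_{ij}^h|<u_ia_{ii}^h$ for each $h$. Multiply by $|z_h|$ and
sum over $h$. This gives \eqref{N} with $\nu_j(z)=u_j\sum_h|z_h|$.

(b) Put $\nu_j(z)=u_j\|C^{-1/2}z\|_2$. A Hermitian $X$ equals
$|X|^{1/2}S|X|^{1/2}$ with $S$ unitary. Bounding the spectral norm of
$C^{-1/2}|X|^{1/2}$ by its Frobenius norm gives
\[
\|C^{-1/2}Xz\|_2^2\le\tr(C^{-1}|X|)\;z^H|X|z.
\]
Let $W=\sum_{j\ne i}u_j|A_{ij}|$, so that $W<u_iC/\sqrt k$. For $z\ne0$, the
Cauchy--Schwarz inequality yields
\[
\Bigl(\sum_{j\ne i}\nu_j(A_{ij}z)\Bigr)^2\le\tr(C^{-1}W)\;z^HWz
<u_i^2\,z^HCz=\nu_i(Cz)^2.\qedhere
\]
\end{proof}

Both cases are sharp in the following sense.

\begin{theorem}\label{sharp}
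\begin{enumerate}
\item[(a)] Let $\mathcal A$ be a noncommutative complex subalgebra of
$\complex^{k\times k}$ that contains $I$ and is closed under conjugate
transposition. Then some singular matrix in $M_2^k$ has all its blocks in
$\mathcal A$.
\item[(b)] For $k\ge2$ there is a singular $A\in M_{2k^2}^k$ with $A_{ii}=I$
and $\sqrt k\sum_{j\ne i}|A_{ij}|=I$ for all $i$. So no smaller factor can
replace $\sqrt k$ in Corollary~\ref{classes}(b).
\end{enumerate}
\end{theorem}

\begin{proof}
(a) A finite-dimensional $C^*$-algebra is $*$-isomorphic to a direct sum of
full matrix algebras \cite[Chapter III]{Da}. For $\mathcal A$ some summand has
order at least $2$, so there is an injective $*$-homomorphism
$\phi:\complex^{2\times2}\to\mathcal A$. Apply $\phi$ to the blocks of $A(2)$,
and add the projector $I-\phi(I)$ to both diagonal blocks. The result lies in
$M_2^k$. It annihilates the nonzero matrix $[\phi(Z_{ij})]$, where $Z=[Z_{ij}]$
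is any nonzero $4\times4$ matrix with $A(2)Z=0$.

(b) Let $\zeta$ be a primitive $k$th root of unity and $g_1,\dots,g_k$ the
standard basis. The vectors $f_j=k^{-1/2}\sum_l\zeta^{jl}g_l$ are orthonormal,
and $g_l=k^{-1/2}\sum_j\zeta^{-jl}f_j$. Index the block rows by the $2k^2$
vectors $\zeta^ag_l$ and $\zeta^af_l$. Each index $v$ equals
$k^{-1/2}\sum_{w\in\mathcal B_v}w$, where $\mathcal B_v$ is an orthonormal basis
made of indices of the other kind. Set $A_{vv}=I$ and $A_{vw}=-k^{-1/2}ww^H$
for $w\in\mathcal B_v$, all other blocks being zero. Then
$\sum_{w\ne v}|A_{vw}|=k^{-1/2}I$, and $Ax=0$ for the vector with blocks
$x_v=v$.
\end{proof}

\section{Applications to matrices from partial differential equations}
The Euler matrices of \cite[Section 4]{ZLX} act on vectors
$x_{i,l}\in\complex^k$, indexed by the points $i=1,\dots,n$ of the grid lines
$l=1,\dots,p$, by
\begin{equation}\label{euler}
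(Kx)_{i,l}=Cx_{i,l}-A^+x_{i-1,l}-A^-x_{i+1,l}-B^+x_{i,l-1}-B^-x_{i,l+1}.
\end{equation}
Values outside the grid are zero. Here $A^\pm,B^\pm\ge0$ and
$C=A^++A^-+B^++B^-$, and the matrices $A^+-A^-$ and $B^+-B^-$ have no common
nonzero null vector.

In \cite[Theorem 4.1]{ZLX} convergence is asserted for unrelaxed methods in
which each $M_s$ keeps the same couplings within every line and none between
lines. A relaxed version, containing this as a special case, is
\cite[Theorem 4.2]{ZLX}. Both hold for commuting blocks, and both fail in
general.

\begin{theorem}\label{eulerpos}
Let $K$ be as above. If $A^+,A^-,B^+,B^-$ commute pairwise, then $K$ is norm
dominant, so Theorem~\ref{main} applies to it.
\end{theorem}

\begin{proof}
Work in a common orthonormal eigenbasis, and let $a^\pm,b^\pm\ge0$ be the
eigenvalues on its $h$th vector. Put
$u^h_{i,l}=R+(a^+-a^-)i+(b^+-b^-)l$, with $R$ so large that these numbers are
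positive for $0\le i\le n+1$ and $0\le l\le p+1$. Then
\begin{multline*}
(a^++a^-+b^++b^-)u^h_{i,l}-a^+u^h_{i-1,l}-a^-u^h_{i+1,l}
-b^+u^h_{i,l-1}-b^-u^h_{i,l+1}\\
=(a^+-a^-)^2+(b^+-b^-)^2>0
\end{multline*}
by the null vector condition. Omitting terms outside the grid does not decrease
the left side. Multiplying by $|z_h|$ and summing over $h$ gives \eqref{N} with
$\nu_{i,l}(z)=\sum_hu^h_{i,l}|z_h|$.
\end{proof}

\begin{theorem}\label{eulerneg}
In \eqref{euler} take $k=2$, $n=5$ and
\[
A^+=\begin{bmatrix}1&0\\0&0\end{bmatrix},\quad
A^-=\begin{bmatrix}0&0\\0&1\end{bmatrix},\quad
B^+=B^-=\frac12\begin{bmatrix}1&-1\\-1&1\end{bmatrix}.
\]
Let $M_1$ be the block diagonal part of $K$. Let $M_2$ also keep, within each
line, the couplings among the points $1,2,3$, and $M_3$ those among $3,4,5$. On
each line, let $E_1$ select the points $1,3,5$, $E_2$ the point $2$, and $E_3$
the point $4$. Then this unrelaxed method has $\rho(T)>1$ for all sufficiently
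large $p$.
\end{theorem}

\begin{proof}
As a scalar matrix, each $M_s$ is a direct sum of irreducibly diagonally
dominant matrices, and so is nonsingular. Put $\varphi=p\pi/(p+1)$ and
$c=\cos\varphi$. Vectors of the form $x_{i,l}=\sin(l\varphi)\,\xi_i$ satisfy
$x_{i,l-1}+x_{i,l+1}=2c\,x_{i,l}$. So $T$ acts on them by $\xi\mapsto T_c\xi$,
where the real $10\times10$ matrix $T_c$ is affine in $c$ and otherwise
independent of $p$. Since $c\to-1$, it suffices to show $\rho(T_{-1})>1$.

Write $\xi_i=(a_i,b_i)^T$ and $d_i=a_i-b_i$. For $c=-1$, each splitting computes
its new values $a_i',b_i'$ from
\begin{equation}\label{node}
2a_i'-b_i'=a^*_{i-1}-d_i,\qquad 2b_i'-a_i'=b^*_{i+1}+d_i.
\end{equation}
A star denotes the new value if the coupling is kept and the old value
otherwise, and $a_0^*=b_6^*=0$. Equivalently,
\begin{equation}\label{node2}
a_i'+b_i'=a^*_{i-1}+b^*_{i+1},\qquad 3d_i'=a^*_{i-1}-b^*_{i+1}-2d_i.
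\end{equation}
The reflection $(a_i,b_i)\mapsto(-b_{6-i},-a_{6-i})$ preserves the first
splitting and exchanges the other two, together with their weights. Hence it
commutes with $T_{-1}$. We restrict to its fixed subspace, on which $b_4=-a_2$.

At the points $1$ and $3$, the first splitting gives
\[
3d_1'=-b_2-2d_1,\qquad 3d_3'=2a_2-2d_3.
\]
In the second splitting, \eqref{node} at these points gives $3a_1^*=b_2'-d_1$
and $3b_3^*=a_2'-2a_2+d_3$. Insert this in \eqref{node2} at the point $2$, and
put $\sigma=a_2+b_2$. Then
\[
2\sigma'=-d_1+d_3-2a_2,\qquad 10d_2'=-d_1-6d_2-d_3+2a_2.
\]
Since $2a_2=\sigma+d_2$ and $2b_2=\sigma-d_2$, the four independent coordinates
$(d_1,d_2,d_3,\sigma)$ are transformed by a real matrix $G$ with
\[
\diag(6,10,3,2)\,(I+G)=
\begin{bmatrix}2&1&0&-1\\-1&5&-1&1\\0&1&1&1\\-1&-1&1&1\end{bmatrix}.
\]
The right side has determinant $-2$. Thus $\det(I+G)<0$, and $G$ has a real
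eigenvalue less than $-1$. As $G$ represents $T_{-1}$ on a quotient of an
invariant subspace, this is an eigenvalue of $T_{-1}$.
\end{proof}

\begin{remark}
With $k=3$, the failure persists if one requires $A^+A^-=B^+B^-=0$, with
$A^+-A^-$ and $B^+-B^-$ both indefinite. Fix a large $p$, and take
$A^+=\diag(1,0,1)$, $A^-=\diag(0,1,0)$ and $B^\pm=\frac12w_\pm w_\pm^T$, where
$w_\pm=(1,-1,\pm\varepsilon)^T$. For $\varepsilon=0$ this is the direct sum of
the example above and a unit triangular scalar system. So $\rho(T)>1$ for small
$\varepsilon>0$. Now replace each block $X$ by $SXS$, where
$S=\diag(1,1,\sqrt2/\varepsilon)$. This changes $T$ by a similarity, keeps
$A^+A^-=0$, and turns $w_\pm$ into the orthogonal vectors $(1,-1,\pm\sqrt2)^T$.
\end{remark}

\section{Numerical examples}
All three test matrices of \cite{ZLX} are norm dominant, which explains why the
experiments there did not reveal the error.

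\begin{example}
The $2\times2$ blocks of \cite[Example 5.1]{ZLX} do not commute. Express them
in the basis $(1,1)^T/\sqrt2$, $(1,-1)^T/\sqrt2$. The moduli of the entries of
the block Jacobi matrix then form the matrix
\[
F=\diag(1,5,104,104,26,26)^{-1}
\begin{bmatrix}
0&0&1&0&0&0\\0&0&0&3&0&2\\35&15&0&0&34&18\\
1&45&0&0&2&50\\0&3&26&4&0&0\\0&9&0&14&0&0
\end{bmatrix}.
\]
For $f=(210,101,200,100,240,100)^T$ we have, entrywise,
\[
Ff\le(200,100,182,99,228,89)^T<f.
\]
Substituting $z=A_{ii}^{-1}w$ and using the triangle inequality gives \eqref{N}
with $\nu_j(z)=f_{2j-1}|z_1|+f_{2j}|z_2|$.
\end{example}

\begin{example}
In \cite[Example 5.2]{ZLX} the matrices $A^\pm,B^\pm$ share the eigenvectors
$(1,\pm1)^T$, and $B^+-B^-$ is nonsingular. Theorem~\ref{eulerpos} applies.
\end{example}

\begin{example}
The matrix of \cite[Example 5.3]{ZLX} is block tridiagonal, with off-diagonal
blocks $-I$ and diagonal blocks $\operatorname{tridiag}(-1,4,-1)>2I$.
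Corollary~\ref{classes}(a) applies with all $u_i=1$.
\end{example}

\section{Conclusions}
The generalized $H$-matrix property does not ensure convergence of parallel
multisplitting block methods, even for symmetric positive definite matrices.
Neither does the Euler structure \eqref{euler}, when the weights may vary along
a grid line. Under norm dominance, the methods converge for $0\le\gamma_s\le1$
and $0<\omega_s<2/(1+\theta)$, because every splitting contracts the same block
maximum norm. This recovers the main theorem of \cite{ZLX} for commuting
blocks, and for equal diagonal blocks that dominate by the factor $\sqrt k$.
Norm dominance is a sufficient condition; we do not claim that it is necessary.

\end{document}
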